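# An Almost-Linear-Time Gauss–Newton Step for Power System State Estimation with Flows Metered at Both Ends, and a Barrier for One End

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the cost of one Gauss–Newton step in weighted least squares state estimation of an AC network with $m$ lines. Suppose that the lines are symmetric $\pi$-sections with moderate shunts, that voltage magnitudes lie in $[1/2,2]$, and that real and reactive flows are metered at both ends of each line, with comparable accuracy on that line. For every fixed $\eta>0$, a randomized method then computes the fully coupled step in $m^{1+\eta}$ arithmetic operations, times a factor polylogarithmic in the accuracy and in the numerical range of the data. The topology and the phase angles are arbitrary. If each line is metered at one end only and the damping is negligible, the step is as hard as solving a general sparse linear system. This holds even with identical lines, unit weights, and a state arbitrarily close to flat.**

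## I. Introduction

The state $x$ of a power network is estimated from measurements $z$ by solving [2]

$$\min_x J(x)=\tfrac12[z-h(x)]^TR^{-1}[z-h(x)] \tag{1}$$

where $h$ collects the measurement functions and $R$ is the diagonal matrix of variances. The main work in a damped Gauss–Newton iteration is the linear system

$$Cs=-\nabla J(x),\qquad C=H^TR^{-1}H+\delta I \tag{2}$$

where $H$ is the Jacobian of $h$ at $x$ and $\delta\ge0$.

System (2) is traditionally solved by sparse factorization [3]. With classical matrix arithmetic and $m$ lines, this takes order $m^{3/2}$ operations on planar grids and up to order $m^3$ on general meshes [4]. Lin and Lin [1] sought to outperform factorization without the modeling approximations of decoupled estimators [6]. They used the real and reactive flows of all lines as measurements and applied block Gauss–Seidel with line search to (2). They observed a speedup of 3.45 on a 118-bus system, but gave no complexity bound. Their work raises the question of how fast (2) can be solved on an arbitrary mesh.

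For the DC model with flow measurements, $C$ is a graph Laplacian plus a diagonal matrix, and nearly linear time suffices [7]. Laplacians also underlie the line-only and fast decoupled estimators [5], [6], which replace (2) by another system. In the AC model each line couples magnitudes to angles through a shear. The solver of [8] allows unitary couplings, which excludes shears, and Kyng and Zhang [9] showed that several other two-variable extensions of Laplacians are as hard as general linear systems. The usual conjugate gradient bounds for AC network equations grow polynomially with the condition number (see, e.g., [10]). We know of no earlier almost-linear bound for (2) on general networks.

We show that the answer depends on where the meters are placed.

- With meters at both ends of every line, and under assumptions A1–A3 of Section III, (2) can be solved in $\tilde O(m^{1+\eta})$ operations for every fixed $\eta>0$ (Theorem 3.1).
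- With meters at one end and negligible damping, the same bound would give an $\tilde O(N^{1+\eta})$ method for all polynomially conditioned systems with $N$ polynomially bounded nonzero integer entries (Theorem 3.2). The best general bounds known to us for that problem are quadratic [11].

Section II gives a solver for a class of quadratic forms that need not be diagonally dominant. Its main new ingredient is an oscillation inequality for the circuits of a random spanning tree (Lemma 2.2). Section III treats state estimation. Proofs are in the Appendix.

## II. Solution Method

### A. Sheared Laplacian Forms

Let $G$ be a connected multigraph without loops. Each edge $e$ has a tail $e^-$, a head $e^+$, a weight $w_e>0$, and a *shear* $c_e\in[-1,1]$. For a vertex vector $u$, write

$$du_e=u(e^+)-u(e^-),\qquad (cu)_e=c_eu(e^-),\qquad L(u)=u^TLu=\sum_ew_e(du_e)^2 .$$

A symmetric matrix is *SDDM* if its off-diagonal entries are nonpositive and its row sums are nonnegative. A *sheared Laplacian form* is

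$$\mathcal E(u,b)=u^TMu+\sum_ew_e\big[(du_e)^2+(db_e+(cu)_e)^2\big] \tag{3}$$

where $M$ is SDDM and $b$ vanishes on a set $O$ of one or two root vertices. Its *size* $m$ is the number of edges plus the number of nonzeros of $M$. Its *range* is a known $\Gamma\ge2$ such that all $w_e$ and all eigenvalues of $M$ lie in $[1/\Gamma,\Gamma]$. Since $G$ is connected, the eigenvalues of (3) lie between $(m\Gamma)^{-O(1)}$ and $(m\Gamma)^{O(1)}$.

An *$\varepsilon$-solution* of a positive definite system $As=f$ satisfies $\|s-A^{-1}f\|_A\le\varepsilon\|A^{-1}f\|_A$. We count exact real arithmetic operations and allow a failure probability $p$. The symbol $\tilde O$ hides powers of $\log(m\Gamma/\varepsilon p)$, and "polynomial" means polynomial in $m\Gamma/\varepsilon p$. "With high probability" means with any prescribed inverse-polynomial failure probability. The symbol $\asymp$ denotes equivalence up to constant factors. We often use the implication

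$$\|X-Y\|^2\le Z\quad\Longrightarrow\quad \|X\|^2+Z\asymp\|Y\|^2+Z . \tag{4}$$

We need five known results. Random walks choose incident edges in proportion to their weights, and $\mathrm{vol}=2\sum_ew_e$.

*T1* [7], [13]: Consider a positive definite SDDM matrix with $m$ nonzeros. With high probability, $\tilde O(m)$ operations give an $\varepsilon$-solution of a system with this matrix. At the same cost one obtains an SDDM matrix with $\tilde O(k)$ nonzeros that is within a factor 2 of its Schur complement onto any $k$ given indices.

*T2* [14]: Let $\Phi_i$ be independent random positive semidefinite forms on $\mathbb R^d$, with $\Phi_i\preceq\Phi/q$ and $\sum_i\mathbb E\Phi_i\preceq\Phi$. For $0<\beta\le1$, the sum $\sum_i(\Phi_i-\mathbb E\Phi_i)$ lies between $-\beta\Phi$ and $\beta\Phi$, except with probability $2d\,e^{-\beta^2q/3}$.

*T3* (Aldous–Broder) [15, Ch. 4]: The edges by which a random walk first enters each new vertex form a spanning tree $T$. Its probability is proportional to $w(T)=\prod_{e\in T}w_e$, whatever the starting vertex.

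*T4* [15, Ch. 2]: A stationary walk crosses between two disjoint vertex sets at the long-run rate $\mathrm{cap}/\mathrm{vol}$ in each direction. Here $\mathrm{cap}$ is the minimum of $L(v)$ over all $v$ equal to 0 on one set and 1 on the other.

*T5* [16]: If $P/\lambda\preceq A\preceq P$, the Chebyshev iteration finds an $\varepsilon$-solution in $O(\sqrt\lambda\log(2/\varepsilon))$ applications of $A$ and $P^{-1}$. The recurrence amplifies errors at most polynomially, so inverse-polynomial accuracy in $P^{-1}$ suffices.

### B. Elimination by Random Circuits

*1) The Circuit Expansion:* Let $K\supseteq O$ be a set of *terminals*, and let $G_K$ be $G$ with $K$ merged into one vertex. A *circuit* is a simple cycle of $G_K$, possibly of length one or two. Viewed in $G$, it is either a closed cycle or a path between two distinct terminals.

Give each circuit $\gamma$ a direction and a starting vertex $v_\gamma$, which for a path is its initial terminal. For an edge vector $\xi$, let $\xi(\gamma)$ be its signed sum along $\gamma$. Put $r(\gamma)=\sum_{e\in\gamma}1/w_e$.

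Let $T$ be the random spanning tree of $G_K$. For $e\notin T$, let $\gamma_e$ be the circuit in $T+e$. Define

$$\nu(\gamma)=\frac1{r(\gamma)}\sum_e\Pr(e\notin T,\ \gamma_e=\gamma),\qquad Q(\xi)=\min_{v|_K=0}\sum_ew_e(\xi_e+dv_e)^2 . \tag{5}$$

Eliminating the nonterminal entries of $b$ from (3) leaves the term $Q(db+cu)$. The next identity is of classical Kirchhoff type (compare [17]).

*Lemma 2.1:* For every $\xi$, $Q(\xi)=\sum_\gamma\nu(\gamma)\xi(\gamma)^2$. Moreover, $\xi(\gamma)^2\le r(\gamma)Q(\xi)$ for every circuit.

*2) Oscillation Along Circuits:* We wish to treat $u$ as constant on each circuit. Let $\mathrm{osc}_\gamma(u)$ be the maximum minus the minimum of $u$ over the vertices of $\gamma$ in $G$.

*Lemma 2.2:* For every $K$ and every $u$,

$$\sum_\gamma\nu(\gamma)\,\mathrm{osc}_\gamma(u)^2\le64\,[1+\ln(m\Gamma)]\,L(u). \tag{6}$$

The bound does not depend on the lengths of the circuits or on how many of them share an edge.

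*3) Sampling Short Circuits:* As in [12], we choose terminals at random so that walks meet them after visiting few vertices. The error made by freezing $u$ on $\gamma$ is

$$\epsilon_\gamma(u)=(cu)(\gamma)-c(\gamma)u(v_\gamma).$$

*Lemma 2.3:* Let $1\le D\le m$. Let $K$ contain $O$, and each other vertex independently with probability $1/D$. There are $\Lambda=\tilde O(D)$ and $\lambda=\tilde O(D^2)$, with $\lambda\ge2\Lambda^2$, for which the following holds with high probability. In $\tilde O(mD^4)$ operations one finds $\tilde O(m)$ circuits, each with at most $\Lambda$ edges, and weights $\omega_\gamma$ of polynomial range, such that for all $\xi$ and $u$

$$\tfrac12Q(\xi)\le\sum_\gamma\omega_\gamma\,\xi(\gamma)^2\le2Q(\xi), \tag{7}$$

$$\sum_\gamma\omega_\gamma\,\epsilon_\gamma(u)^2\le\lambda L(u). \tag{8}$$

*4) Thinning the Coarse Graph:* The sampled paths form a graph with few vertices but possibly many edges. We thin it by the leverage score sampling of [19]. Say that *exponent $\alpha$ is attained* if systems with matrix (3) can be $\varepsilon$-solved, with probability at least $1-p$, in $\tilde O(m^{1+\alpha})$ operations.

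*Lemma 2.4:* Suppose exponent $\alpha$ is attained. Consider a form (3) of size $m$ on $k$ vertices in which $M$ has $\tilde O(k)$ nonzeros. With high probability, $\tilde O(mk^\alpha)$ operations give a form (3) of size $\tilde O(k)$ and polynomial range that is within a factor 2 of it.

### C. The Algorithm and Its Complexity

*1) The Algorithm:* The data are a form (3), a right-hand side, and a solver attaining an exponent $\alpha>0$.

*Step 0:* Set $D=m^{\alpha/(4+\alpha)}$.

*Step 1:* Draw $K$ and the weighted circuits of Lemma 2.3. Let $F$ be the set of nonterminal vertices.

*Step 2:* Form the SDDM matrix $N$ given by

$$u^TNu=\lambda\,u^T(M+L)u+\sum_{\gamma\text{ closed}}\omega_\gamma\,c(\gamma)^2u(v_\gamma)^2 .$$

By T1, compute a sparse approximation $S$ of its Schur complement onto $K$.

*Step 3:* With $\hat u=\Lambda u_K$, form

$$\frac{\hat u^TS\hat u}{\Lambda^2}+\sum_{\gamma\text{ path}}\omega_\gamma\Big[(d\hat u)(\gamma)^2+\Big((db)(\gamma)+\frac{c(\gamma)}\Lambda\hat u(v_\gamma)\Big)^2\Big]. \tag{9}$$

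This is a form (3) on $K$, with one edge for each path. Thin it by Lemma 2.4 to obtain $\hat{\mathcal E}$.

*Step 4:* Let $\Psi(u,b_K)$ be the minimizer of (3) over $b_F$. Put $b'=b_F-\Psi(u,b_K)$ and $u'=u_F+N_{FF}^{-1}N_{FK}u_K$. Define, without forming its matrix,

$$P(u,b)=b'^TL_{FF}b'+u'^TN_{FF}u'+\hat{\mathcal E}(\hat u,b_K). \tag{10}$$

*Step 5:* Run the Chebyshev iteration with preconditioner $P$. Use T1 for $L_{FF}$ and $N_{FF}$, and the given solver for $\hat{\mathcal E}$.

*2) Complexity of the Algorithm:*

*Theorem 2.1:* The algorithm attains exponent $4\alpha/(4+\alpha)$. Consequently, for every fixed $\eta>0$, systems with matrix (3) can be $\varepsilon$-solved, with probability at least $1-p$, in $\tilde O(m^{1+\eta})$ operations.

*Remark 2.1:* Multiplying the energy of $u$ by about $D^2$ costs about $D$ iterations and reduces the size by a factor $D$. These effects just cancel, so the argument could not absorb a polynomial loss in (6). The hidden power of the logarithm depends on $\eta$.

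## III. Application to Power System State Estimation

### A. The Measurement Model

Consider a connected network with $n$ buses and $m$ lines. The voltages are $V_i=\rho_ie^{\mathrm i\theta_i}$. The state consists of all $\rho_i$ and all $\theta_i$ except that of the slack bus. A line $e=\{i,j\}$ has series admittance $y_e\ne0$ and shunt admittance $y_e^{\rm sh}$ at each end. There are no off-nominal taps or bus shunts. The complex flow into the line at $i$ is

$$S_{ij}=\bar y_e\,(k_e\rho_i^2-V_i\bar V_j),\qquad k_e=1+\overline{y_e^{\rm sh}/y_e}. \tag{11}$$

A meter at that end reads $\operatorname{Re}S_{ij}$ and $\operatorname{Im}S_{ij}$. For a fixed constant $c_0\ge1$, we use the following assumptions.

*A1:* $1/2\le\rho_i\le2$ at every bus, and $|y_e^{\rm sh}|\le|y_e|/2$ on every line.

*A2:* Every line $e$ is metered at both ends, with variances in $[\sigma_e^2,c_0\sigma_e^2]$.

*A3:* In addition, voltage magnitudes may be measured at any buses, with any weights $\mu_i\ge0$. Real and reactive injections may be measured at any bus $i$, with variances at least $c_0^{-1}\sum_{e\ni i}\sigma_e^2$.

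Put $w_e=|y_e|^2/\sigma_e^2$. In this section $\Gamma$ is a known bound such that the $w_e$ and the eigenvalues of $C$ lie in $[1/\Gamma,\Gamma]$. It enters the operation counts only through its logarithm.

### B. The Decoupled Approach

Separate preconditioners for magnitudes and angles do not give a bounded condition number, even under A1–A3. Take a chain of lines with $|y_e|=1$, no shunts, unit variances, $\rho\equiv1$, and angle difference $\phi$ on each line. Let only flows be measured, and let $\delta=0$.

Perturb every $\rho_i^2$ by 1 and every angle difference by $t$. By (A6) below, each line contributes

$$2(1-\cos\phi)^2+2(t+\sin\phi)^2$$

to $s^TCs$. A decoupled preconditioner gives the same value for $t=\sin\phi$ and $t=-\sin\phi$. Its relative condition number is therefore at least $4\cot^2(\phi/2)$, which is unbounded as $\phi\to0$.

### C. Meters at Both Ends

*Lemma 3.1:* Under A1–A3, after a diagonal scaling and the addition of one uncoupled variable, $s^TCs$ is within constant factors of an explicit form (3) of size $O(m)$ and polynomial range.

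Using this form as a preconditioner in T5, and solving with it by Theorem 2.1, gives our main result.

*Theorem 3.1:* Assume A1–A3 and fix $\eta>0$. For any topology, any phase angles, any data $z$, and any $\delta\ge0$ for which $C$ is nonsingular, an $\varepsilon$-solution of (2) can be computed, with probability at least $1-p$, in $\tilde O(m^{1+\eta})$ operations.

Missing meters can be tolerated when the line losses are small compared with the damping or the voltage weights.

*Corollary 3.1:* Assume A1–A3 without injection measurements, except that some lines without shunts are metered at one end only. Suppose a known $\chi\ge1$ satisfies, at every bus $i$,

$$\sum_e\frac{|S_{ij}+S_{ji}|^2}{\sigma_e^2}\le\chi^2(\delta+\mu_i)$$

where the sum is over lines $e=\{i,j\}$ metered only at $i$. Then $\tilde O(\chi\,m^{1+\eta})$ operations suffice.

### D. Meters at One End

Without such a condition, the problem contains all sparse linear systems.

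*Theorem 3.2:* Fix $\phi_0>0$. Let $A$ be a nonsingular integer matrix with $N$ nonzeros. Let $U\ge2$ bound the absolute values of its entries and $\|A^{-1}\|$. Given $f$ and $0<\varepsilon<1/2$, put $X=NU/\varepsilon$. In $O(N\log^2X)$ operations one can construct a problem (1) with $O(N\log^2X)$ lines, and a state $x$, with the following properties.

a) Every bus has degree at most 3. All lines are identical, lossless, and without shunts.

b) Every line is metered at exactly one end, with unit variances. Nothing else is measured.

c) All magnitudes equal 1, and all angles lie in $[-\phi_0,\phi_0]$.

d) $H^TH$ has condition number $X^{O(1)}$.

e) There is a constant $c_1$ such that, for $0\le\delta\le X^{-c_1}$, designated angle entries of any $X^{-c_1}$-solution of (2) form a vector within $\varepsilon\|f\|$ of $A^{-1}f$.

*Remark 3.1:* The mismatch $z-h(x)$ can be scaled down at will, so bad data play no role. With meters at both ends, a line compares the changes of $\rho_i^2$ and $\rho_j^2$ with gain exactly one. With one meter, the gain in our construction is $2\cos\phi-1<1$. A chain of logarithmic length then transmits angle changes while suppressing magnitude changes. Adding the missing meters to these same networks brings them under Theorem 3.1.

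## IV. Conclusion

Under A1–A3, the fully coupled Gauss–Newton step can be computed in almost linear time on every mesh. With one meter per line and negligible damping, it is as hard as general sparse linear algebra. These results concern the arithmetic cost of one step. They do not bound the number of outer iterations for the nonconvex problem (1), and we make no claim about running times at practical sizes. Off-nominal taps and exact zero-injection constraints are not covered by Theorem 3.1.

## Appendix

*Proof of Lemma 2.1:* Let $Z=\sum_Tw(T)$. Let $\mathcal U$ range over the connected spanning subgraphs of $G_K$ with exactly one cycle. For $e\in\gamma$, the trees with $\gamma_e=\gamma$ are the graphs $\mathcal U-e$ with $\mathcal U\supseteq\gamma$, and $w(\mathcal U-e)=w(\mathcal U)/w_e$. Summing over $e\in\gamma$ in (5) gives

$$\nu(\gamma)=Z^{-1}\sum_{\mathcal U\supseteq\gamma}w(\mathcal U). \tag{A1}$$

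Let $B$ be the edge–vertex incidence matrix with the terminal columns deleted. Then $Q(\xi)$ is the squared weighted distance from $\xi$ to the range of $B$. It therefore equals the weighted Gram determinant of $[B\ \xi]$ divided by that of $B$.

Expand both determinants by the Cauchy–Binet formula. The denominator is $Z$. A maximal minor of $[B\ \xi]$ vanishes unless its rows form some $\mathcal U$. In that case, adding the rows of the cycle $\gamma$ with their signs shows that the minor is $\pm\xi(\gamma)$. With (A1), this proves the identity.

If $v|_K=0$, then $\xi(\gamma)=(\xi+dv)(\gamma)$. The Cauchy–Schwarz inequality now gives the second claim. □

*Proof of Lemma 2.2:* Run the stationary walk on $G$ and cut it into excursions at its visits to $K$. Within an excursion, erase each cycle when it closes. When the excursion ends, erase what remains. Each erased piece is a circuit or a single edge traversed forth and back.

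i) We first show that $\gamma$ is erased at the rate $2\nu(\gamma)/\mathrm{vol}$ per step. This link between erased loops and unicyclic subgraphs is known (see [18]).

Suppose the walk is at $x$. The path not yet erased starts at the last visit to $K$ and leaves each vertex by its last-exit edge. In reversed time these are first-entrance edges. By reversibility and T3, the path has the law of the path from $K$ to $x$ in $T$. It is also independent of the next step.

Root $T$ at the merged vertex. A step along $e$ from $x$ to $y$ erases $\gamma$ exactly when $y$ lies on the path from the root to $x$ and $\gamma_e=\gamma$. Each directed edge is used with probability $w_e/\mathrm{vol}$. So each qualifying pair of a tree and a directed edge contributes $w(T+e)/(Z\,\mathrm{vol})$.

For a given $\mathcal U\supseteq\gamma$, exactly two directed edges qualify. They are the directed edges of $\gamma$ that enter its vertex nearest the root. The claimed rate follows from (A1).

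ii) Fix $t>0$. For an integer $j$, call a vertex *low* if $u\le jt$ there, and *high* if $u\ge(j+1)t$. For a vertex sequence, let $n_j$ count the alternations between low and high, ignoring other vertices. Deleting terms never increases $n_j$.

Suppose a cycle based at $y$ has oscillation at least $4t$. Then some value on it differs from $u(y)$ by at least $2t$. For some $j$, therefore, $y$ is low and the cycle visits a high vertex, or conversely. Erasing the cycle strictly decreases this $n_j$. If the final piece of an excursion has oscillation at least $4t$, it has $\sum_jn_j\ge1$.

Hence the number of pieces with oscillation at least $4t$ is at most $\sum_jn_j$ for the original walk. By T4, $n_j$ grows at the rate $2\,\mathrm{cap}_j/\mathrm{vol}$. Let $u^{(j)}$ be $u$ truncated to $[jt,(j+1)t]$. Then

$$\mathrm{cap}_j\le L(u^{(j)})/t^2,\qquad\sum_j(du^{(j)}_e)^2\le\min\{(du_e)^2,\ t|du_e|\}.$$

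Comparing long-run rates and using i), we obtain

$$\sum_{\gamma:\ \mathrm{osc}_\gamma(u)\ge4t}\nu(\gamma)\le\sum_ew_e\min\Big\{\frac{(du_e)^2}{t^2},\frac{|du_e|}t\Big\}. \tag{A2}$$

iii) Let $\Delta=\max u-\min u$. Multiply (A2) by $32t$ and integrate over $0<t<\Delta$. This gives

$$\sum_\gamma\nu(\gamma)\,\mathrm{osc}_\gamma(u)^2\le32\sum_{e:\,du_e\neq0}w_e(du_e)^2\Big(1+\ln\frac\Delta{|du_e|}\Big). \tag{A3}$$

Put $\Theta=(m\Gamma)^2$. On edges with $|du_e|\ge\Delta/\Theta$, the logarithm is at most $\ln\Theta$. On the other edges,

$$(du_e)^2\ln(\Delta/|du_e|)\le|du_e|\,\Delta\le\Delta^2/\Theta .$$

The Cauchy–Schwarz inequality along a path gives $\Delta^2\le m\Gamma L(u)$. The logarithmic terms of these other edges thus total at most $m\Gamma\Delta^2/\Theta\le L(u)$. So (A3) is at most $32(2+\ln\Theta)L(u)$, which is (6). □

*Proof of Lemma 2.3:* For each edge $e$, draw $q=\tilde O(1)$ independent copies of $\gamma_e$. Each receives the weight $\omega_\gamma=1/(q\,r(\gamma))$. A draw with $e\in T$ contributes nothing.

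To draw $\gamma_e$, run a walk from $e^-$ until it meets $K$. By T3, its first-entrance edges determine the tree path from $e^-$ to $K$. Given that path, the rest of $T$ is the random spanning tree of the graph with the path contracted. A second walk from $e^+$, stopped on $K$ or on the path, therefore completes the tree path between $e^-$ and $e^+$.

We may regard these walks as initial parts of infinite walks on $G$ chosen before $K$. The first $\Lambda_0$ distinct vertices of such a walk all miss $K$ with probability at most $e^{-\Lambda_0/D}$. Take $\Lambda_0=\tilde O(D)$ and $\Lambda=2\Lambda_0+1$. A union bound shows that, with high probability, every walk stops within $\Lambda_0$ distinct vertices. We abort otherwise.

Only first entrances need to be simulated. Suppose the walk is at $x$ and has visited the set $Y$. It next leaves $Y$ through an edge $f$ at $v\in Y$ with probability $(L_{YY}^{-1})_{xv}w_f$. With sorted adjacency lists and prefix sums of weights, this edge can be drawn in $\tilde O(|Y|^3)$ operations. Each walk thus costs $\tilde O(D^4)$.

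Now condition on $K$ and consider the draws without the abort rule. By (5) and Lemma 2.1, the forms $\omega_\gamma\xi(\gamma)^2$ have total expectation $Q$, and each is at most $Q/q$. So T2 gives (7).

Since $|c_e|\le1$, a circuit with at most $\Lambda$ edges satisfies

$$\epsilon_\gamma(u)^2\le\Lambda^2\mathrm{osc}_\gamma(u)^2\le\Lambda^2r(\gamma)L(u). \tag{A4}$$

Consider the quadratic forms $\omega_\gamma\epsilon_\gamma(u)^2$, replaced by zero for longer circuits. By (A4), each is at most $\Lambda^2L/q$. By (A4) and Lemma 2.2, their total expectation is at most $64\Lambda^2[1+\ln(m\Gamma)]L$. So T2 gives (8) with $\lambda=128\Lambda^2[1+\ln(m\Gamma)]$. □

*Proof of Lemma 2.4:* Let $\mathcal B$ consist of $u^TMu$ and the terms of one spanning tree. These are always kept. Divide the other edges into $g$ groups of $m_0=\tilde O(k)$ edges, with fewer than $m_0$ left over.

For each group, let $\Phi$ be the sum of its terms and $\mathcal B/g$. This is a form (3) of size $\tilde O(k)$. Write its matrix as $Y^TY$, where $Y$ is sparse and has two rows for each edge, together with rows for $M$. Let $\tau_e$ be the sum of the two diagonal entries for $e$ in the projection $\Pi=Y(Y^TY)^{-1}Y^T$. The term of $e$ is at most $\tau_e\Phi$, and $\sum_e\tau_e\le2k$.

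The diagonal entries of $\Pi$ are its squared row norms. As in [19], applying $\Pi$ to $\tilde O(1)$ random vectors gives estimates $\tilde\tau_e\ge\tau_e$ with sum $O(k)$. This takes $\tilde O(1)$ calls to the solver.

Keep $e$ with probability $p_e=\min\{1,\frac14+q\tilde\tau_e\}$, and divide its weight by $p_e$. Take $\beta$ to be a small constant times $1/\log m$, and $q=\tilde O(\beta^{-2})$. By T2, the form changes by at most $\beta\Phi$. For a large enough $m_0=\tilde O(k)$, at most half of the group survives, with high probability.

Summing over groups, one round changes the whole form by a factor $1\pm\beta$ and costs $\tilde O(mk^\alpha)$. After $O(\log m)$ rounds, fewer than $2m_0$ nontree edges remain and the total distortion is at most 2. Weights grow by a factor at most 4 per round, so the range stays polynomial. □

*Proof of Theorem 2.1:* Put $\xi=db+cu$. Completing the square in $b_F$ gives

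$$\mathcal E(u,b)=u^T(M+L)u+b'^TL_{FF}b'+Q(\xi). \tag{A5}$$

Let $\mathcal E_\lambda$ be (A5) with its first term multiplied by $\lambda$. Then $\mathcal E\le\mathcal E_\lambda\le\lambda\mathcal E$. We show that $P\asymp\mathcal E_\lambda$.

By (7), we may replace $Q(\xi)$ by $\sum\omega_\gamma\xi(\gamma)^2$. Here

$$\xi(\gamma)=(db)(\gamma)+c(\gamma)u(v_\gamma)+\epsilon_\gamma(u).$$

Since $\mathcal E_\lambda$ contains $\lambda L(u)$, (8) and (4) allow us to drop $\epsilon_\gamma$. Closed circuits have $(db)(\gamma)=0$. Hence

$$\mathcal E_\lambda\asymp b'^TL_{FF}b'+u^TNu+\sum_{\gamma\text{ path}}\omega_\gamma\big((db)(\gamma)+c(\gamma)u(v_\gamma)\big)^2 .$$

Next apply (7) to the edge vector $du$. The upper bound gives

$$\Lambda^2\sum_\gamma\omega_\gamma(du)(\gamma)^2\le2\Lambda^2L(u)\le u^TNu .$$

So adding the terms $(d\hat u)(\gamma)^2$ of (9) costs a factor at most 2. The lower bound shows that the sampled paths connect $K$, because $Q(du)>0$ whenever $u_K$ is not constant. Also $|c(\gamma)|\le\Lambda$. Thus (9) is a form (3), and its range is polynomial.

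Finally, $u^TNu\asymp u'^TN_{FF}u'+u_K^TSu_K$, and thinning costs another factor 2. This proves $P\asymp\mathcal E_\lambda$. By T5, Step 5 takes $\tilde O(D)$ iterations.

The map $(u,b)\mapsto(b',u',\hat u,b_K)$ is block triangular. Its inverse, and the transpose of its inverse, each require sparse products and one solve with each of $L_{FF}$ and $N_{FF}$. By (10), applying $P^{-1}$ takes six SDDM solves and one solve with $\hat{\mathcal E}$. All these matrices have polynomial norms and inverse norms, so inverse-polynomial accuracy suffices.

With high probability $|K|=\tilde O(m/D)$. Steps 1–3 cost $\tilde O(mD^4+m(m/D)^\alpha)$, and Step 5 costs $\tilde O(D[m+(m/D)^{1+\alpha}])$. With $D=m^{\alpha/(4+\alpha)}$, the total is $\tilde O(m^{1+4\alpha/(4+\alpha)})$. A union bound over all calls controls the failure probability.

Gaussian elimination attains exponent 2. After $j$ applications of the algorithm, the exponent is $4/(j+2)$. □

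*Proof of Lemma 3.1:* Let $\Delta$ now denote the derivative in the direction $s$. An injection is the sum of the flows leaving its bus, and

$$\Big|\sum_j\Delta S_{ij}\Big|^2\le\Big(\sum_{e\ni i}\sigma_e^2\Big)\sum_{e\ni i}\frac{|\Delta S_{ij}|^2}{\sigma_e^2}.$$

By A3, deleting the injection terms changes $C$ by a constant factor. Replacing $\delta$ by $\max\{\delta,1/\Gamma\}$ also changes it by a constant factor. We make both changes.

Put $u_i=\Delta(\rho_i^2)$ and $b_i=\Delta\theta_i$. Consider a line with $i=e^+$ and $j=e^-$, and write $W=V_i\bar V_j$ and $k=k_e$. Then

$$\Delta W=W\Big(\frac{u_i}{2\rho_i^2}+\frac{u_j}{2\rho_j^2}+\mathrm i\,db_e\Big).$$

By (11) and the parallelogram identity,

$$\frac{|\Delta S_{ij}|^2+|\Delta S_{ji}|^2}{|y_e|^2}=\frac12|ku_i-\bar ku_j|^2+2\Big|\frac{ku_i+\bar ku_j}2-\Delta W\Big|^2. \tag{A6}$$

Factor $W$ out of the last term and separate real and imaginary parts. The right side becomes

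$$\tfrac12(\operatorname{Re}k)^2(du_e)^2+\ell_1^2+\ell_2^2+2|W|^2(db_e+\ell_3)^2$$

where $\ell_1,\ell_2,\ell_3$ are real linear forms in $(u_i,u_j)$. By A1 their coefficients are bounded, $1/2\le\operatorname{Re}k\le3/2$, and $1/4\le|W|\le4$.

Each $\ell_l$ is a bounded multiple of $u_j$ plus a bounded multiple of $du_e$. By (4), the expression is equivalent to

$$(du_e)^2+\pi_eu_j^2+(db_e+c_eu_j)^2$$

with $0\le\pi_e=O(1)$ and $|c_e|=O(1)$. Scaling $u$ by a constant makes $|c_e|\le1$. Collect the terms $w_e\pi_e$, the weights $\mu_i$, and the damping of the magnitudes in a diagonal matrix $M$.

It remains to represent $\delta\|b\|^2$. Add a vertex $o$, and let $O$ consist of $o$ and the slack bus. Put $M_{oo}=n\delta$, and join $o$ to each bus by an edge of weight $\delta$ and shear zero. These edges contribute $\delta\|b\|^2+\delta\sum_i(u_i-u_o)^2$. The last term is at most $2\delta\sum_iu_i^2+2n\delta u_o^2$. The resulting form (3) is thus equivalent to $s^TCs+n\delta u_o^2$. □

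*Proof of Corollary 3.1:* Without shunts, $S_{ij}+S_{ji}=|S_{ij}|^2/(y_e\rho_i^2)$. By A1, $|S_{ij}|\le5|y_e|\rho_i^2$. Differentiating gives

$$|\Delta S_{ji}|\le11|\Delta S_{ij}|+4|S_{ij}+S_{ji}|\,|\Delta\rho_i| .$$

Let $C'$ be the matrix obtained by adding the missing meters with variances $\sigma_e^2$. Then $C\preceq C'\preceq O(\chi^2)C$. Apply T5 with preconditioner $C'$, and solve with $C'$ by Theorem 3.1, whose method accepts any right-hand side. □

*Proof of Theorem 3.2:* i) Following the idea of [9], we first reduce $Av=f$ to averaging equations

$$\xi_i+\xi_j-2\xi_k=\hat f \tag{A7}$$

in which one variable $\xi_0$ is fixed at zero. A homogeneous equation (A7) can define a new variable as the mean of two earlier ones. With the help of $\xi_0$, it can also define the double or the negative of an earlier one.

Start with the entries of $v$. Compute each product $A_{rj}v_j$ by binary Horner evaluation, and add the products along each row. Equate each row sum to $f_r$ by (A7) with $j=k=0$. This is a square system $B\xi=\hat f$ with $O(N\log U)$ equations, whose solution contains $A^{-1}f$.

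For fixed $v$, a unit residual in one defining equation changes each auxiliary variable by $O(U)$. Together with $\|A^{-1}\|\le U$, this gives $\|B^{-1}\|\le(NU)^{O(1)}$.

ii) Take lines of unit reactance and $\rho\equiv1$. Write $a_i=\Delta\rho_i$ and $b_i=\Delta\theta_i$. For a line metered at $i$ with $\psi=\theta_i-\theta_j$, (11) gives

$$e^{-\mathrm i\psi}\Delta S_{ij}/\bar y_e=(2\cos\psi-1)a_i-a_j+\mathrm i\,(b_j-b_i-2a_i\sin\psi).$$

After an orthogonal transformation, the two rows of $H$ for this line are

$$a_j-(2\cos\psi-1)a_i,\qquad b_j-b_i-2a_i\sin\psi . \tag{A8}$$

Choose an even integer $T_0$ so large that $g=2^{-1/T_0}$ equals $2\cos\phi-1$ for some $0<\phi\le\phi_0$. Let $T=O(\log X)$ be a large multiple of $T_0$. Put $\tau=\tan\phi$ and $\zeta=g^T$.

Represent each variable by a path with one bus for each of its occurrences in (A7). All angles on these paths are zero, and their lines are metered at either end. The slack bus lies on the path of $\xi_0$.

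Represent each equation by a center bus of angle zero. Join it to the buses of its three occurrences by three *arms* of $T$ lines each. Number the buses of an arm $0,\dots,T$ from the center, and meter each line at its inner end. The angle differences $\theta_t-\theta_{t+1}$ are as follows.

- On the arm to $\xi_i$, they are $(-1)^t\phi$.
- On the arm to $\xi_j$, they are $-(-1)^t\phi$.
- On the arm to $\xi_k$, they are $(-1)^t\phi$ for $t<T_0$ and $-(-1)^t\phi$ afterwards.

Every even-numbered bus has angle zero, so the state is well defined. Properties a)–c) hold.

If the rows (A8) vanish along an arm, then $a_t=g^ta_0$. Since $2\sin\phi/(1+g)=\tau$ and $g^{T_0}=1/2$, summing the geometric series gives $a_T=\zeta a_0$ and, on the three arms respectively,

$$b_T=b_0+\tau(1-\zeta)a_0,\qquad b_T=b_0-\tau(1-\zeta)a_0,\qquad b_T=b_0+\tau\zeta a_0 . \tag{A9}$$

iii) Let $s=(a,b)$ satisfy $\|Hs\|\le1$, and let $Z$ denote bounds of the form $(NUT)^{O(1)}$. On each variable path, $a$ and $b$ are constant up to an error $Z$. Let $\xi$ list one value of $b$ from each path, with $\xi_0=0$. The relations $a_t=g^ta_0$ and (A9) also hold up to errors $Z$.

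Add the first two relations in (A9) and subtract twice the third. This gives $\|B\xi\|\le Z(1+\zeta\|s\|)$. By i), $\xi$ obeys a bound of the same form. By (A9), so do $a_0$ and $b_0$ at every center. By (A8), so do all remaining entries. Thus

$$\|s\|\le Z(1+\zeta\|s\|).$$

Since $\zeta=2^{-T/T_0}$, a suitable $T=O(\log X)$ makes $\zeta$ smaller than any prescribed power of $1/X$, with $\zeta Z\le1/2$. Then $\|s\|\le2Z\|Hs\|$ for all $s$. In particular the network is connected. Since $\|H\|=O(1)$, d) follows.

iv) Now let $\xi=B^{-1}\hat f$, and define $s^\circ$ as follows. On each variable path, put $a=0$ and let $b$ equal the variable. At each center, put $b_0=(\xi_i+\xi_j)/2$ and $\tau a_0=(\xi_i-\xi_j)/2$. Along each arm, make (A8) vanish on all lines except the last.

Let $d$ have the entry $-\hat f/2$ in the second row (A8) of the last line of each third arm, and zeros elsewhere. By (A7) and (A9), $\|Hs^\circ-d\|=O(\zeta Z\|f\|)$. Choose $z$ so that $z-h(x)$ equals $d$ after the orthogonal transformations in ii).

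For $\delta=0$, the solution $s^*$ of (2) minimizes $\|Hs-d\|$. Hence $\|H(s^*-s^\circ)\|\le\|Hs^\circ-d\|$, and iii) gives

$$\|s^*-s^\circ\|=O(\zeta Z^2\|f\|).$$

Damping moves $s^*$ by at most $4\delta Z^2\|s^*\|$, where $\|s^*\|\le Z\|f\|$. An $\varepsilon'$-solution adds an error of at most $\varepsilon'Z\|f\|$. Taking $\zeta$, $\delta$, and $\varepsilon'$ below a sufficiently high power of $1/X$ proves e). □
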